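\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,tabularx,cite}
\DeclareMathOperator{\csch}{csch}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\Si}{Si}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem*{theorem}{Theorem}
\renewcommand{\arraystretch}{1.4}

\begin{document}
\title{A Short Derivation of the AMITE Expansions\\
from the Tail of the Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The analytically modified integral transform expansion (AMITE) of
Sanchirico, Jiao and Nataraj approximates the hyperbolic tangent and the
rectified linear unit by polynomials whose coefficients and errors are known
exactly. Its original derivation computes coefficients and errors separately,
using polylogarithmic antiderivatives, zeta values, incomplete beta functions
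and a divergent Fourier integral. We obtain both from one elementary integral
per activation. The AMITE polynomial is a Taylor polynomial of the activation
minus the discarded tail of its transform, so a formula for the tail already
contains every coefficient. For the hyperbolic tangent, the coefficients
follow by multiplying two power series. We recover the expansions, correct
three misprints in their error formulas, and prove for both activations that
the whole error tends to zero uniformly on any prescribed interval $[-V,V]$.
\end{abstract}

\begin{IEEEkeywords}
Neural Networks, Activation Functions, Polynomial Approximation, Fourier,
Taylor, Exact Remainders.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{R}{eplacing} an activation function by a polynomial turns
questions about a neural network into questions of algebra. To carry the
answers back to the network, one must know the error of the replacement over
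the whole range of neuron inputs. Taylor series are of limited use here: the
series of $\tanh$ has radius $\pi/2$, and $\relu$ has none at the origin.

Sanchirico, Jiao and Nataraj \cite{amite} avoid both obstacles. They write the
activation as an integral transform, discard the frequencies above a cutoff,
and replace the kernel by a Taylor polynomial. Their main result consists of
this general expansion and its exact coefficients and errors for $\tanh$ and
$\relu$, on an interval of any chosen width. It is developed in
\cite[Sec.~III and Appendix]{amite} without a formal theorem statement.

In that derivation each coefficient is a moment integral over the retained
frequencies, and the discarded tail is evaluated afterwards by other means. We
evaluate the tail first. Subtracting it from the activation leaves an entire
function whose Taylor coefficients are the ones required. For $\tanh$, where
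most of the original work lies, no moment then has to be integrated.
Table~\ref{tab} compares the two routes.

\begin{table}[ht]
\caption{Tools Used in the Two Derivations}
\label{tab}
\centering
\begin{tabularx}{0.96\textwidth}{lXX}
\hline
\textit{Step} & \textit{Original derivation} \cite{amite} & \textit{This paper}\\
\hline\hline
Transform of $\tanh$ & Table of integral transforms &
Identity \eqref{key} at $r=0$ and the partial fractions of $\tanh$\\
Coefficients of $\tanh$ & Repeated integration by parts, polylogarithms,
inverse tangent integrals, a complex shift, endpoint limits, $\zeta(2m)$ &
The same identity at $r=\tau$ and a product of two power series\\
Tail of $\tanh$ & Incomplete beta functions and a transformation of
${}_2F_1$ from its branch cut &
The same identity at $r=\tau$ and a geometric series\\
$\relu$ & A divergent integral, evaluated formally &
The convergent integral \eqref{keyrelu}\\
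Convergence & Limit of the tail only &
Explicit bounds for the whole error\\
\hline
\end{tabularx}
\end{table}

The expansions are due to \cite{amite}. This paper contributes the following.
\begin{itemize}
\item \textbf{One calculation per activation:} A single integral identity
supplies the transform, the coefficients and the closed form of the tail.
\item \textbf{Proved convergence:} The part of the error that comes from
truncating the kernel is described as small in \cite{amite}, but is not
estimated. We bound it for both activations, including at $v=\pm V$.
\end{itemize}

\textbf{Organization of the paper:} Notation is fixed in
Section~\ref{sec:def}. Section~\ref{sec:dev} states and proves the theorem,
and Section~\ref{sec:res} matches it with the printed formulas of
\cite{amite}. Section~\ref{sec:case} gives an application to error intervals.
Sections~\ref{sec:rel} and~\ref{sec:con} contain related work and closing
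remarks.

\section{Definitions and Problem Formulation}
\label{sec:def}
Throughout, $v$ is real and $\relu(v)=(v+|v|)/2$. The Bernoulli numbers,
Legendre's chi function and the sine integral are given by
\[
\frac{u}{e^u-1}=\sum_{k\ge0}\frac{B_ku^k}{k!},\qquad
\chi_k(q)=\sum_{n\ge0}\frac{q^{2n+1}}{(2n+1)^k},\qquad
\Si(u)=\int_0^u\frac{\sin t}{t}\dd t .
\]
The functions ${}_1F_2$ and ${}_2F_3$ are the usual hypergeometric series. The
principal branch of the one ${}_2F_1$ that occurs is given by Euler's integral
\cite[15.3.1]{as},
\begin{equation}\label{euler}
{}_2F_1(1,1;a+1;z)=a\int_0^1\frac{t^{a-1}\dd t}{1-z(1-t)},
\qquad \re a>0,\quad z<1 .
\end{equation}
We use two textbook evaluations, the partial fractions of $\tanh$
\cite[1.421]{gr} and Dirichlet's integral:
\begin{equation}\label{facts}
\tanh v=\sum_{n\ge0}\frac{2v}{p_n^2+v^2},\quad p_n=(n+\tfrac12)\pi,
\qquad\qquad \lim_{u\to\infty}\Si(u)=\frac\pi2 .
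\end{equation}

The general expansion concerns functions of the form
\begin{equation}\label{rep}
\varphi(v)=\lim_{r\to\infty}\int_{-r}^{r}\Phi(\xi)f(\xi v)\dd\xi,
\qquad f(u)=\sum_{m\ge d}f_mu^m,
\end{equation}
where $d\ge0$, the kernel $f$ is entire, and $\xi^d\Phi(\xi)$ is locally
integrable. We write $\Upsilon_L(u)=\sum_{m\ge L}f_mu^m$ for the kernel
remainder. Given $V>0$ and an integer $M\ge0$, the cutoffs chosen in
\cite{amite} are
\begin{equation}\label{cut}
\sigma=\frac{((2M+2)!)^{1/(2M+2)}}{V},\qquad
\tau=\frac{((2M+3)!)^{1/(2M+3)}}{V}.
\end{equation}
We abbreviate
\[
q=e^{-\pi\tau/2},\qquad A=\csch\frac{\pi\tau}2=\frac{2q}{1-q^2},\qquad
K_L(u)={}_1F_2\Bigl(1;\frac{L+1}2,\frac{L+2}2;-\frac{u^2}4\Bigr).
\]

\section{Development of the Expansions}
\label{sec:dev}
Each error below is the sum of a tail term $I$ and a kernel truncation term
$J$. The identities and the explicit bounds hold for every real $v$.

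\begin{theorem}
Let $V>0$ and $M\ge0$.

\smallskip\noindent
\textup{(a) General expansion.} For $\varphi$ as in \eqref{rep}, $\rho>0$ and
$L\ge d$,
\begin{gather}
\varphi(v)=\sum_{m=d}^{L-1}\alpha_mv^m+I(v)+J(v),\qquad
\alpha_m=f_m\int_{-\rho}^{\rho}\Phi(\xi)\xi^m\dd\xi,\label{gen}\\
I(v)=\int_{|\xi|>\rho}\Phi(\xi)f(\xi v)\dd\xi,\qquad
J(v)=\int_{-\rho}^{\rho}\Phi(\xi)\Upsilon_L(\xi v)\dd\xi.\notag
\end{gather}
Suppose also that $|\Phi|$ is integrable on $|\xi|\ge1$, and that
$L,\rho\to\infty$ with $|\Upsilon_L|\le C$ on $[-\rho V,\rho V]$ for a fixed
$C$. Then $I+J\to0$ on $[-V,V]$, uniformly if $f$ is bounded on $\mathbb R$.

\smallskip\noindent
\textup{(b) Hyperbolic tangent.} With $L=2M+3$, we have
$\tanh v=\sum_{m=0}^MT_{2m+1}v^{2m+1}+I^{\tanh}+J^{\tanh}$, where
\begin{align}
T_{2m+1}&=\frac{2^{2m+1}(4^{m+1}-1)B_{2m+2}}{(m+1)(2m+1)!}
+\frac{4(-1)^{m+1}}{\pi}\sum_{k=0}^{2m+1}
\frac{2^k\tau^{2m+1-k}\chi_{k+1}(q)}{\pi^k(2m+1-k)!},\label{T}\\
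I^{\tanh}&=\int_\tau^\infty\csch\frac{\pi\xi}2\,\sin(\xi v)\dd\xi
=A\re(UF),\label{It}\\
U&=\frac{e^{-i\tau v}}{v-i\pi/2},\qquad
F={}_2F_1\Bigl(1,1;\frac32+\frac{iv}\pi;\frac1{1-e^{\pi\tau}}\Bigr),\notag\\
J^{\tanh}&=\frac{(-1)^{M+1}v^L}{L!}
\int_0^\tau\xi^L\csch\frac{\pi\xi}2\,K_L(\xi v)\dd\xi .\label{Jt}
\end{align}
These terms satisfy
\begin{equation}\label{bt}
|I^{\tanh}|\le\frac{2A}\pi,\qquad
\Bigl|I^{\tanh}-2A\,\frac{\pi\sin\tau v+2v\cos\tau v}{4v^2+\pi^2}\Bigr|
\le\frac{2Aq^2}\pi,\qquad
|J^{\tanh}|\le\frac{2|v/V|^L}{\pi L}.
\end{equation}

\smallskip\noindent
\textup{(c) ReLU.} With $L=2M+2$, we have
$\relu(v)=\frac v2+\sum_{m=0}^MR_{2m}v^{2m}+I^{\relu}+J^{\relu}$, where
\begin{align}
R_{2m}&=\frac{(-1)^{m+1}\sigma^{2m-1}}{\pi(2m)!\,(2m-1)}
\qquad(m\ge0),\label{R}\\
I^{\relu}&=-\frac1\pi\int_\sigma^\infty\frac{\cos\xi v}{\xi^2}\dd\xi
=\frac{|v|}2-\frac{v\Si(\sigma v)}\pi-\frac{\cos\sigma v}{\pi\sigma},
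\label{Ir}\\
J^{\relu}&=\frac{(-1)^Mv^L}{\pi L!}\int_0^\sigma\xi^{2M}K_L(\xi v)\dd\xi
\label{Jr}\\
&=R_Lv^L\,{}_2F_3\Bigl(1,M+\tfrac12;M+\tfrac32,M+\tfrac32,M+2;
-\frac{\sigma^2v^2}4\Bigr).\label{Jr2}
\end{align}
These terms satisfy
\begin{equation}\label{br}
|I^{\relu}|\le\frac1{\pi\sigma},\qquad
|J^{\relu}|\le\frac{|v/V|^L}{\pi\sigma(L-1)}.
\end{equation}

In \textup{(b)} and \textup{(c)}, the whole error tends to zero uniformly on
$[-V,V]$ as $M\to\infty$.
\end{theorem}

\subsection{General Expansion Technique}
The series for $f(\xi v)/\xi^d$ converges uniformly on $|\xi|\le\rho$, so it
may be integrated termwise against $\xi^d\Phi(\xi)$. This gives
\begin{equation}\label{principle}
\varphi(v)-I(v)=\int_{-\rho}^{\rho}\Phi(\xi)f(\xi v)\dd\xi
=\sum_{m\ge d}\alpha_mv^m .
\end{equation}
In the same way $J(v)=\sum_{m\ge L}\alpha_mv^m$, which proves \eqref{gen}. The
point of \eqref{principle} is that \emph{the $\alpha_m$ are the Taylor
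coefficients of $\varphi-I$}. They can be read off in any neighborhood of the
origin, however large $V$ is.

For convergence, note that $\sup_{|v|\le V}|\Upsilon_L(\xi v)|\to0$ for each
$\xi$. This supremum is at most $|\xi|^d\sum_m|f_m|V^m$ for $|\xi|\le1$, and
at most $C$ for $1\le|\xi|\le\rho$. Dominated convergence gives $J\to0$
uniformly on $[-V,V]$. Also $I(v)\to0$ by \eqref{rep}. For bounded $f$ this is
uniform, since $|I|\le\sup|f|\int_{|\xi|>\rho}|\Phi|$. Part (a) is proved.

\subsection{The Limits of Integration}
We need two cases: $f(u)=\sin u$ with $(L,\rho)=(2M+3,\tau)$, and
$f(u)=\cos u-1$ with $(L,\rho)=(2M+2,\sigma)$. In both,
\begin{equation}\label{kernel}
\Upsilon_L(u)=(-1)^{M+1}\frac{u^L}{L!}K_L(u),\qquad
|\Upsilon_L(\xi v)|\le\frac{|\xi v|^L}{L!}
=\Bigl|\frac vV\Bigr|^L\Bigl|\frac\xi\rho\Bigr|^L .
\end{equation}
The first formula is the series for $\Upsilon_L$, rewritten with rising
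factorials by $(L+2k)!=L!\,4^k(\frac{L+1}2)_k(\frac{L+2}2)_k$. The second is
Lagrange's remainder bound together with $(\rho V)^L=L!$.

Since $L!\ge(L/e)^L$, both cutoffs tend to infinity with $M$. The last
sentence of the theorem will therefore follow from \eqref{bt} and \eqref{br}.

\subsection{Hyperbolic Tangent Expansion}
For $\xi>0$ we have the geometric series
$\csch(\pi\xi/2)=2\sum_{n\ge0}e^{-p_n\xi}$. Multiply by
$\sin\xi v=-\im e^{-i\xi v}$ and integrate. For every $r\ge0$,
\begin{equation}\label{key}
\boxed{\;\int_r^\infty\csch\frac{\pi\xi}2\,\sin(\xi v)\dd\xi
=-2\im\Bigl[e^{-irv}\sum_{n\ge0}\frac{e^{-p_nr}}{p_n+iv}\Bigr].\;}
\end{equation}
Termwise integration is valid because $|\sin\xi v|\le|v|\xi$ and
$\sum_n\int_0^\infty\xi e^{-p_n\xi}\dd\xi=\sum_np_n^{-2}<\infty$.

At $r=0$, with imaginary parts taken termwise, the right side is $\tanh v$ by
\eqref{facts}. Hence (a) applies with $f=\sin$, $d=1$, and
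$\Phi(\xi)=\csch(\pi\xi/2)$ for $\xi>0$, zero otherwise. Formula
\eqref{kernel} gives \eqref{Jt}. As $\Phi(\xi)\le2/(\pi\xi)$, it also gives
the last bound in \eqref{bt}.

At $r=\tau$, the identity reads
\[
I^{\tanh}=-2\im\bigl[e^{-i\tau v}S(v)\bigr],\qquad
S(v)=\sum_{n\ge0}\frac{q^{2n+1}}{p_n+iv}.
\]

\emph{Coefficients.} For $|v|<\pi/2$, expanding each fraction geometrically
gives an absolutely convergent double series, so
\[
S(v)=\sum_{k\ge0}\Bigl(\frac2\pi\Bigr)^{k+1}\chi_{k+1}(q)\,(-iv)^k,\qquad
e^{-i\tau v}=\sum_{j\ge0}\frac{\tau^j}{j!}\,(-iv)^j .
\]
Multiplying these series, the coefficient of $v^{2m+1}$ in $-I^{\tanh}$ is
\[
2(-1)^{m+1}\sum_{k=0}^{2m+1}\Bigl(\frac2\pi\Bigr)^{k+1}\chi_{k+1}(q)
\frac{\tau^{2m+1-k}}{(2m+1-k)!}.
\]
By the definition of the Bernoulli numbers, the corresponding coefficient of
$\tanh v=1-\frac2{e^{2v}-1}+\frac4{e^{4v}-1}$ is
$(4^{2m+2}-2^{2m+2})B_{2m+2}/(2m+2)!$. By \eqref{principle}, $\alpha_{2m+1}$
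is the sum of these two numbers. This is \eqref{T}.

\emph{Tail.} Put $a=\frac12+\frac{iv}\pi$, so that $p_n+iv=\pi(n+a)$. For
$z=1/(1-e^{\pi\tau})$, the denominator in \eqref{euler} is
$(1-q^2t)/(1-q^2)$. Expanding its reciprocal geometrically gives
\begin{equation}\label{avg}
F=\sum_{n\ge0}(1-q^2)q^{2n}\frac a{n+a}=\frac{2\pi a}{A}\,S(v).
\end{equation}
Since $\pi a=i(v-i\pi/2)$, we get $2e^{-i\tau v}S(v)=-iAUF$, which proves
\eqref{It}.

Formula \eqref{avg} shows $F$ to be a weighted average of the numbers
$a/(n+a)$. Each lies within distance $1$ of both $0$ and $1$, because
$\re a>0$. The one with $n=0$ equals $1$ and has weight $1-q^2$. Thus
$|F|\le1$ and $|F-1|\le q^2$. The first two bounds in \eqref{bt} now follow
from
\[
|U|\le\frac2\pi,\qquad
\re U=\frac{2(\pi\sin\tau v+2v\cos\tau v)}{4v^2+\pi^2}.
\]
Part (b) is proved.

\subsection{ReLU Expansion}
One integration by parts gives, for $r>0$,
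\begin{equation}\label{keyrelu}
\boxed{\;\frac1\pi\int_0^r\frac{1-\cos\xi v}{\xi^2}\dd\xi
=\frac{v\Si(rv)}\pi+\frac{\cos rv-1}{\pi r}.\;}
\end{equation}
As $r\to\infty$, the right side tends to $|v|/2=\relu(v)-v/2$ by
\eqref{facts}. Hence (a) applies to $|v|/2$ with $f=\cos-1$, $d=2$, and
$\Phi(\xi)=-1/(\pi\xi^2)$ for $\xi>0$, zero otherwise.

With $\rho=\sigma$, formula \eqref{gen} gives $\alpha_{2m}=R_{2m}$ for
$m\ge1$. The tail supplies the constant term $R_0=1/(\pi\sigma)$:
\[
\frac1\pi\int_\sigma^\infty\frac{1-\cos\xi v}{\xi^2}\dd\xi
=R_0-\frac1\pi\int_\sigma^\infty\frac{\cos\xi v}{\xi^2}\dd\xi
=R_0+I^{\relu}.
\]
This tail also equals $|v|/2$ minus the value of \eqref{keyrelu} at
$r=\sigma$, which proves \eqref{Ir}. Formula \eqref{Jr} and the bounds
\eqref{br} follow from \eqref{kernel} and $|\cos|\le1$.

Finally, $J^{\relu}=\sum_{k\ge0}R_{L+2k}v^{L+2k}$. By \eqref{R}, the ratio of
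term $k+1$ to term $k$ is
\[
-\frac{\sigma^2v^2}4\cdot\frac{k+M+\frac12}{(k+M+\frac32)^2(k+M+2)} .
\]
This is the term ratio of the series in \eqref{Jr2}, and the first terms
agree. The theorem is proved. \hfill$\square$

\subsection{Full Layer Expansion}
The passage to a layer is the same as in \cite{amite}. Let
$y=b+\sum_nw_n\varphi(\vartheta_n\cdot x)$, where $x=(1,x_1,\dots,x_N)$ and
$\vartheta_n$ lists the bias and input weights of neuron $n$. Write either
expansion as $\varphi(v)=\sum_{j\le D}\alpha_jv^j+H(v)$. In multi-index
notation, the multinomial theorem gives
\[
y=b+\sum_{|\kappa|\le D}\alpha_{|\kappa|}\binom{|\kappa|}{\kappa}
\Bigl(\sum_nw_n\vartheta_n^\kappa\Bigr)x^\kappa
+\sum_nw_nH(\vartheta_n\cdot x).
\]
If $|\vartheta_n\cdot x|\le V$ for all $n$, the last sum is at most
$\sum_n|w_n|\max_{[-V,V]}|H|$ in absolute value.

\section{Expansion Results}
\label{sec:res}
The cutoffs, the coefficients, the integral forms of the errors and the
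elementary approximation in \eqref{bt} agree with \cite{amite}. Three
misprints in the closed forms of the arXiv text have been corrected.
\begin{enumerate}
\item The numerator of $U$ is printed as $e^{-i\tau\pi}$. It should be
$e^{-i\tau v}$.
\item The cosine term of \eqref{Ir} is printed without the factor $1/\pi$. The
factor is needed because the error at $v=0$ is $-R_0=-1/(\pi\sigma)$.
\item The prefactor in \eqref{Jr2} is printed with $v^{2M+1}$ in place of
$v^{2M+2}/(2M+1)$. The printed term is odd in $v$, whereas the error is even.
\end{enumerate}

Two auxiliary formulas of \cite{amite} played no part in our proof, and both
follow from it. First, the identities in (b) hold for every $\tau>0$. Letting
$\tau\to\infty$ with $M$ fixed gives the ordinary Taylor polynomial of $\tanh$
with its integral remainder. Second, the substitution $t=e^{\pi\xi}$ gives
\[
\int_0^{e^{\pi\tau}}\frac{t^{a-1}-t^{\bar a-1}}{1-t}\dd t
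=-i\pi\int_{-\infty}^\tau\csch\frac{\pi\xi}2\,\sin(\xi v)\dd\xi
=-i\pi\bigl(2\tanh v-I^{\tanh}\bigr).
\]
This is the incomplete beta formula of \cite{amite}. Its difference
$\mathrm B_{e^{\pi\tau}}(a,0)-\mathrm B_{e^{\pi\tau}}(\bar a,0)$ is written
here as one integral, in which the singularity at $t=1$ is removable.

\section{Case Study: Error Intervals for Range Bounding}
\label{sec:case}
The range bounding procedure of \cite{amite} encloses the error $H=I+J$ by a
grid search followed by numerical optimization. The estimates above give
enclosures in closed form. For ReLU, \eqref{br} and the value at $v=0$ show
that
\[
\frac1{\pi\sigma}\le\max_{|v|\le V}|H^{\relu}|
\le\frac{2M+2}{2M+1}\cdot\frac1{\pi\sigma}.
\]

For $\tanh$, the bounds \eqref{bt} hold for every $V$. When $V\ge\pi/2$ there
is also a bound proportional to $A$. Put $L=2M+3$ and $c=\pi\tau/2$. Then
$c<L$, since $\tau<L/V$. The inequality $y\coth y\le1+y$ for $y>0$ shows that
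$t^{1+c}\csch(ct)$ increases with $t>0$. Hence $\csch(ct)\le At^{-1-c}$ on
$(0,1]$. For $|v|\le V$, formula \eqref{kernel} now gives
$|J^{\tanh}|\le\tau\int_0^1t^L\csch(ct)\dd t\le\tau A/(L-c)$. Adding the bound
on $I^{\tanh}$,
\[
\max_{|v|\le V}|H^{\tanh}|\le\frac{L}{L-c}\cdot\frac{2A}\pi
\qquad(V\ge\pi/2).
\]

At the parameters $M=25$, $V=20$ plotted in \cite{amite}, the maximum ReLU
error therefore lies between $0.314$ and $0.321$, and the $\tanh$ error is
below $0.28$.

\section{Related Work}
\label{sec:rel}
The closest work is \cite{amite}, which contains the only earlier derivation
of these expansions known to us. The construction, the cutoffs, the splitting
of the error and the closed forms all come from there.

The ingredients of our proof are classical. Expanding the weight in decaying
exponentials is the standard treatment of the Debye integrals
\cite[Sec.~27.1]{as}. Used moment by moment, it would already shorten the
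appendix of \cite{amite}. That route still needs incomplete gamma integrals of
every order, the values $\zeta(2m)$, and a separate evaluation of the tail.
With \eqref{principle}, the evaluation of the tail alone suffices. Identity
\eqref{avg} is a special case of Pfaff's transformation \cite[15.3.4]{as}.
Chen and Paris \cite{cp} use partial fractions to obtain exact remainders for
the ordinary Taylor series of the tangent and related functions. Elementary
polynomial expansions of meromorphic functions beyond the disc of convergence
appear in Buhl \cite{buhl}, following Borel and Mittag-Leffler.

Approximating first by an entire function of exponential type, and then by a
polynomial, is a method of Bernstein. Ganzburg \cite{ganzburg} gives its
history, and the proof of his Lemma~2.7 substitutes a polynomial for the
kernel of a band-limited Fourier integral. Our estimate of $J$ is of the same
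kind.

\section{Conclusion}
\label{sec:con}
The AMITE coefficients are the Taylor coefficients of an activation minus the
tail of its transform. For $\tanh$ and $\relu$, the elementary integrals
\eqref{key} and \eqref{keyrelu} therefore yield the coefficients together with
the exact errors. Lagrange's remainder bound then shows that the original
cutoffs give uniform convergence on the whole interval $[-V,V]$ for both
activations.

\end{document}
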